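# From the tail dependence function of an elliptical distribution back to its radius: sharp rates and estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tail dependence estimators that apply Hill's estimator to the radius of an elliptical vector have been analysed under second-order conditions on the generating variable. The empirical estimator needs a condition on the copula only. We determine what a rate condition on the copula implies about the radius. Consider centred $d$-dimensional elliptical distributions with a regularly varying generating variable, whose tail dependence coefficient is approached at rate $u^r$ at level $u$. Their margins are Pareto up to a relative error $O(u^r)$. For the Euclidean norm, the exact worst-case error depends on the largest multiplicity $m$ of an eigenvalue of the scatter matrix: it has order $u^{r(d+2-m)/(d+1)}$ if $m\ge2$, and $u^r\ln(1/u)$ if $m=1$. Hence, for every deterministic intermediate sample fraction, the radial plug-in estimator misses the minimax rate over this class, which the empirical estimator attains. Ellipticity can nevertheless be used to advantage. For sample fractions up to the optimal order, averaging the empirical estimator over directions preserves its asymptotic bias and at least halves its asymptotic variance.

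*Keywords:* elliptical distribution; Hill's estimator; minimax rate; tail dependence function; Tauberian remainder

## 1. Introduction

Let $\boldsymbol X,\boldsymbol X_1,\boldsymbol X_2,\dots$ be independent and identically distributed vectors in $\mathbb R^d$, $d\ge2$, with
$$\boldsymbol X=G\mathbf A\boldsymbol U .\tag{1}$$
Here $\boldsymbol U$ is uniform on the unit sphere, $\boldsymbol\Sigma=\mathbf A\mathbf A^{\mathrm T}$ is positive definite, and the generating variable $G>0$ is independent of $\boldsymbol U$. We assume throughout that $\Pr(G>\cdot)$ is regularly varying with index $-\alpha<0$. Let $X$ and $Y$ be the first two coordinates, divided by $\Sigma_{11}^{1/2}$ and $\Sigma_{22}^{1/2}$, and let $\rho=\Sigma_{12}/(\Sigma_{11}\Sigma_{22})^{1/2}$. Both $X$ and $Y$ have the continuous tail $S(t)=\Pr(GU_1>t)$. Put
$$\lambda_u(x,y):=u^{-1}\Pr(S(X)\le ux,\ S(Y)\le uy),\qquad \lambda(x,y):=\lim_{u\to0}\lambda_u(x,y).$$
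The *tail dependence function* $\lambda$ depends only on $\alpha$ and $\rho$; see Hult and Lindskog (2002) and Klüppelberg *et al.* (2007).

The empirical estimator of Huang (1992),
$$\hat\lambda^{\rm Hu}_{k,n}(x,y):=\frac1k\sum_{i=1}^n I\big(X_i\ge X_{(n-\lfloor kx\rfloor,n)},\ Y_i\ge Y_{(n-\lfloor ky\rfloor,n)}\big),$$
ignores (1). Its accuracy is governed by $\lambda_u-\lambda$, and Drees and Huang (1998) proved that its rate is optimal in nonparametric models. Klüppelberg *et al.* (2007) proposed, for $d=2$, the plug-in estimator $\hat\lambda^{\rm El}_{k,n}$. It estimates $\rho$ by $\hat\rho=\sin(\pi\hat\tau/2)$, where $\hat\tau$ is Kendall's tau, and $1/\alpha$ by Hill's estimator
$$\hat\gamma:=\frac1k\sum_{i=1}^k\ln Z_{(n-i+1,n)}-\ln Z_{(n-k,n)},\qquad Z_i:=\|\boldsymbol X_i\| .$$
They assumed second-order regular variation of $G$, transferred it to $Z=\|\boldsymbol X\|$ and to $\lambda_u$, and found in their comparisons that the plug-in estimator is the better one. Hill's estimator for Mahalanobis radii in dimension $d$ is studied by Dominicy *et al.* (2017) and Heikkilä *et al.* (2015), again under conditions on $G$. For rank-based estimators in elliptical copula models, see Klüppelberg *et al.* (2008) and Krajina (2012).

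We ask the converse question. *Suppose only that $\lambda_u(1,1)-\lambda(1,1)=O(u^r)$. How close to Pareto must the radius be, and does ellipticity still help?*

Converse results of first order are available in Hult and Lindskog (2002), Jacobsen *et al.* (2009) and Hashorva and Pakes (2010). The second-order results that we know, such as Hashorva *et al.* (2014), go from the radial factor to the product. That inverting a smoothing operation costs a power of the remainder is a classical theme of Tauberian theory (Ganelius 1971), and we borrow its basic argument. The new points are the passage from the copula to the margins without loss, the exact loss for the norm in terms of the spectrum of $\boldsymbol\Sigma$, and the statistical consequences. In particular, the ranking of the two estimators above is reversed in the worst case. We also give an estimator that improves on Huang's throughout the class.

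Section 2 states the results, Section 3 compares the resulting rates, and Section 4 contains the proofs.

## 2. Methodology and main results

Fix $d$, $\boldsymbol\Sigma$, $r>0$ and $0<\alpha_1<\alpha_2<\infty$. Let $\mathcal P(L)$ be the class of distributions (1) with $\alpha\in[\alpha_1,\alpha_2]$ and
$$|\lambda_u(1,1)-\lambda(1,1)|\le Lu^r,\qquad 0<u\le1 .\tag{2}$$
Upper bounds below hold for every $L$. Lower bounds require $L\ge L_0$, where $L_0$ depends only on the quantities just fixed.

For a random variable $V$ with $c_V:=\lim_{t\to\infty}t^\alpha\Pr(V>t)\in(0,\infty)$, the relative error of the Pareto approximation at level $u$ is
$$\Delta_V(u):=u^{-1}\Pr\big(V>(c_V/u)^{1/\alpha}\big)-1 .$$
The first theorem shows that the tail dependence coefficient, the tail dependence function and the margins have the same rates.

**Theorem 1.** (i) *For every $L$ there is an $L'$ such that each distribution in $\mathcal P(L)$ has $c_X\in(0,\infty)$ and*
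$$|\Delta_X(u)|\le L'u^r,\qquad 0<u\le1.\tag{3}$$
(ii) *For every $L'$ there is an $L''$, depending only on $L'$ and $r$, such that* (3) *implies*
$$\sup_{0\le x,y\le1}|\lambda_u(x,y)-\lambda(x,y)|\le L''u^r,\qquad 0<u\le1 .$$

The radius behaves differently. Define
$$a_1(u):=u^r\ln(\mathrm e/u),\qquad a_m(u):=u^{r(d+2-m)/(d+1)},\quad 2\le m\le d .$$

**Theorem 2.** *Let $L\ge L_0$, and let $m$ be the largest multiplicity of an eigenvalue of $\boldsymbol\Sigma$. Then, as $u\to0$,*
$$\sup_{\mathcal P(L)}|\Delta_Z(u)|\asymp a_m(u),\qquad \sup_{\mathcal P(L)}|\Delta_G(u)|\asymp a_d(u)=u^{2r/(d+1)} .$$
*In each case a single member of $\mathcal P(L)$ attains this order along a sequence $u\to0$.*

We turn to estimation. The sample of size $n$ is drawn from $P_n\in\mathcal P(L)$. We say that an estimator has error *at most of order* $e_n$ if its error is $O_p(e_n)$ for every sequence $(P_n)$. It has error *at least of order* $e_n$ if, for some $(P_n)$ and $c>0$, its absolute error exceeds $ce_n$ with probability at least $c$ for all large $n$. If both hold, its error has *exact order* $e_n$. The sequence $k=k(n)$ is always deterministic, with $k\to\infty$ and $k/n\to0$.

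Let $\hat{\boldsymbol\Sigma}$ be the scatter estimator of Tyler (1987), and put $\hat G_i:=(\boldsymbol X_i^{\mathrm T}\hat{\boldsymbol\Sigma}^{-1}\boldsymbol X_i)^{1/2}$. Tyler's estimator uses only the directions $\boldsymbol X_i/\|\boldsymbol X_i\|$, so its law does not depend on $G$. It is $\sqrt n$-consistent up to a scalar factor, which affects none of our estimators. We may therefore assume that, for every $(P_n)$,
$$\max_{i\le n}|\hat G_i/G_i-1|=O_p(n^{-1/2}).\tag{4}$$

**Theorem 3.** *Under the conditions of Theorem 2, the error of $\hat\lambda^{\rm El}_{k,n}(1,1)$ has exact order*
$$k^{-1/2}+a_m(k/n).$$
*If the $Z_i$ are replaced by the $G_i$ or the $\hat G_i$, the exact order is $k^{-1/2}+a_d(k/n)$.*

A different way to use (1) is to keep the radii and average over the directions. This Rao–Blackwell device is familiar from tests of spherical symmetry (Koltchinskii and Li 1998). Put $\boldsymbol W:=(U_1,\rho U_1+\sqrt{1-\rho^2}\,U_2)$, and define $\hat{\boldsymbol W}$ in the same way with $\hat\rho$. Write $\Pr^*$ for probability over $\boldsymbol U$ with the data held fixed. Let $\hat q(x)$ solve $\sum_{i}\Pr^*(\hat G_iU_1>\hat q(x))=kx$, and set
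$$\hat\lambda^{\rm RB}_{k,n}(x,y):=\frac1k\sum_{i=1}^n{\Pr}^*\big(\hat G_i\hat W_1>\hat q(x),\ \hat G_i\hat W_2>\hat q(y)\big).$$

To describe the limit, let $M_\alpha:=\mathrm E(U_1)_+^\alpha$, let $\lambda_x,\lambda_y$ be the partial derivatives of $\lambda$ at $(x,y)$, and put
$$f(\boldsymbol w):=I(w_1>x^{-1/\alpha},\,w_2>y^{-1/\alpha})-\lambda_xI(w_1>x^{-1/\alpha})-\lambda_yI(w_2>y^{-1/\alpha}),$$
$$\sigma^2_{\rm Hu}:=\int_0^\infty \mathrm E\big[f(g\boldsymbol W)^2\big]\frac{\alpha\,\mathrm dg}{M_\alpha g^{\alpha+1}},\qquad
\sigma^2_{\rm RB}:=\int_0^\infty \big[\mathrm Ef(g\boldsymbol W)\big]^2\frac{\alpha\,\mathrm dg}{M_\alpha g^{\alpha+1}} .$$
The first of these is the usual asymptotic variance of Huang's estimator.

**Theorem 4.** *Let $P_n\in\mathcal P(L)$ have tail indices converging to $\alpha$, and let $k=O(n^{2r/(1+2r)})$. Then, for fixed $x,y\in(0,1]$ and with $\lambda_{k/n}$ computed under $P_n$,*
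$$\sqrt k\,(\hat\lambda^{\rm Hu}_{k,n}-\lambda_{k/n})(x,y)\xrightarrow{d}\mathcal N(0,\sigma^2_{\rm Hu}),\qquad
\sqrt k\,(\hat\lambda^{\rm RB}_{k,n}-\lambda_{k/n})(x,y)\xrightarrow{d}\mathcal N(0,\sigma^2_{\rm RB}).$$
*Moreover, $\sigma^2_{\rm RB}\le\frac12\sigma^2_{\rm Hu}$ for all $d,\alpha,\rho,x,y$.*

**Theorem 5.** *Let $L\ge L_0$. Every estimator of $\lambda(1,1)$ has error at least of order $n^{-r/(1+2r)}$, even if $\boldsymbol\Sigma$ is known. With $k\asymp n^{2r/(1+2r)}$, both $\hat\lambda^{\rm Hu}_{k,n}(1,1)$ and $\hat\lambda^{\rm RB}_{k,n}(1,1)$ attain this order.*

Balancing the two terms in Theorem 3 gives the best rate available to the plug-in estimator.

**Corollary 6.** *Under the conditions of Theorem 2, the smallest order of error of $\hat\lambda^{\rm El}_{k,n}(1,1)$ over deterministic intermediate sequences $k$ is*
$$n^{-r/(1+2r)}(\ln n)^{1/(1+2r)}\quad\text{if }m=1,\qquad n^{-r_m/(1+2r_m)}\quad\text{if }m\ge2,$$
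*where $r_m=r(d+2-m)/(d+1)$. For no $\boldsymbol\Sigma$ is this the minimax rate.*

**Remark 1.** (i) These results are compatible with the limit theorems of Klüppelberg *et al.* (2007). Our least favourable distributions have small, rapid oscillations in the tail of $G$. Second-order regular variation of $G$ excludes these, but the copula hardly registers them.

(ii) The loss comes from the radius and not from plugging in. By (3) and the proof of Theorem 3, Hill's estimator applied to $|X_1|,\dots,|X_n|$ gives an error at most of order $k^{-1/2}+(k/n)^r$.

(iii) We make no claim about data-driven choices of $k$.

## 3. Comparisons

First, one may suspect that the loss is caused by the sharp cut-off in Hill's estimator. Consider therefore the kernel estimators of Csörgő *et al.* (1985), applied to the true radii:
$$\hat\gamma^K:=\sum_{i=1}^k\frac ikK\Big(\frac ik\Big)\big(\ln G_{(n-i+1,n)}-\ln G_{(n-i,n)}\big).$$
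Smoothing of this kind can at most double the exponent in $a_d$.

**Proposition 7.** *Let $L\ge L_0$, and let $K\in C^2[0,1]$ satisfy $K(1)=0$ and $\int_0^1K=1$. The plug-in estimator of $\lambda(1,1)$ based on $\hat\gamma^K$ has error at least of order $k^{-1/2}+(k/n)^{4r/(d+1)}$. In particular, it misses the minimax rate if $d\ge4$.*

Second, we list the best worst-case rates for $\lambda(1,1)$ when $r=1$.

| Estimator | Rate |
|---|---|
| Huang's estimator and its directional average | $n^{-1/3}$ (minimax) |
| Hill, Euclidean norm, simple eigenvalues | $(n/\ln n)^{-1/3}$ |
| Hill, Euclidean norm, equicorrelation matrix with $\rho\ne0$, $d\ge3$ | $n^{-3/(d+7)}$ |
| Hill, Mahalanobis radius | $n^{-2/(d+5)}$ |
| Kernel estimator, true Mahalanobis radius | no faster than $n^{-4/(d+9)}$ |

Thus the Mahalanobis radius, although adapted to the model, has a slower worst-case rate than the Euclidean norm unless $\boldsymbol\Sigma$ is a multiple of the identity. Its rate is $n^{-2/7}$ in the plane, and the exponent tends to zero as coordinates are added.

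Finally, $\hat\lambda^{\rm RB}_{k,n}$ is built from the same Mahalanobis radii and suffers no such loss. The two limits in Theorem 4 have the same centring. Hence, at every $k$ covered by that theorem, the new estimator has the asymptotic bias of Huang's estimator and at most half of its asymptotic variance.

## 4. Proofs

The constants $c,C>0$ may change from line to line and are uniform over $\mathcal P(L)$. We use freely that $\lambda_u$ and $\lambda$ are 1-Lipschitz in each argument, and that $\lambda$ is homogeneous of order one.

We first express joint tails through the marginal tail. The identity combines the decomposition of Owen (1956) with the formula of Craig (1991) for the normal tail. Put
$$\kappa(v):=\frac{v-\rho}{\sqrt{1-\rho^2}},\qquad w_\kappa(\phi):=\Big(1+\frac{\kappa^2}{\cos^2\phi}\Big)^{-1/2}.$$
For a function $F$ that is bounded on $[s,\infty)$, let
$$H[F](s,\kappa):=\frac1\pi\int_0^{\pi/2}w_\kappa F(s/w_\kappa)\,\mathrm d\phi\quad(\kappa\ge0),\qquad H[F](s,\kappa):=F(s)-H[F](s,-\kappa)\quad(\kappa<0),$$
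and let $J[F](s,t):=H[F](s,\kappa(t/s))+H[F](t,\kappa(s/t))$.

**Lemma 8.** *For $s,t>0$ we have $\Pr(X>s,Y>t)=J[S](s,t)$ and $\lambda(s^{-\alpha},t^{-\alpha})=J[(\cdot)^{-\alpha}](s,t)$.*

**Proof.** Write $Y=\rho X+\sqrt{1-\rho^2}X'$, where $(X,X')=R(\cos\Phi,\sin\Phi)$ with $\Phi$ uniform and independent of $R$. Split the event $\{X>s,Y>t\}$ according to the sign of $Y/t-X/s$. One part is $\{X>s,X'>\kappa(t/s)X\}$, and the other is symmetric to it. So it suffices to prove
$$\Pr(X>s,X'>\kappa X)=H[S](s,\kappa).$$
By reflecting $X'$ we may assume $\kappa\ge0$, and by conditioning we may assume $R=1$. Both sides are continuous in $s$. Taking Mellin transforms, we must show that
$$\frac{\mathrm E[X_+^aI(X'>\kappa X)]}{\mathrm EX_+^a}=\frac1\pi\int_0^{\pi/2}w_\kappa^{a+1}\,\mathrm d\phi,\qquad a>0 .$$
The left-hand side is unchanged if $(X,X')$ is taken to be standard normal. In that case polar coordinates give $\Pr(X'>\kappa x)=\pi^{-1}\int_0^{\pi/2}\exp\{-\kappa^2x^2/(2\cos^2\phi)\}\,\mathrm d\phi$ for $x>0$. Integrating against $x^a\mathrm e^{-x^2/2}$ proves the formula. The second assertion follows from the first by regular variation of $S$ and dominated convergence. □

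Let $w=w_{\kappa(1)}$, and let $\nu$ be the image of $(2/\pi)w\,\mathrm d\phi$ under $\phi\mapsto1/w(\phi)$. This finite measure lives on $[v_0,\infty)$, where $v_0=(1+\kappa(1)^2)^{1/2}>1$. Lemma 8 gives
$$\Pr(X>s,Y>s)=\int S(sv)\,\nu(\mathrm dv),\qquad\lambda(1,1)=\Lambda(\alpha):=\int v^{-\alpha}\,\nu(\mathrm dv).\tag{5}$$
In particular, $\lambda(1,1)$ is smooth in $(\alpha,\rho)$ and has a strictly negative derivative in $\alpha$.

**Proof of Theorem 1.** (i) Let $\delta=\Lambda(0)-\Lambda(\alpha_1)>0$. By (2) and (5), if $S(s)$ is below a small constant, then
$$\int S(sv)\,\nu(\mathrm dv)\le(\Lambda(0)-\delta/2)S(s).$$
Choose $v_1$ with $\nu([v_0,v_1])\ge\Lambda(0)-\delta/4$. Monotonicity gives $S(sv_1)\le(1-c)S(s)$. By iteration,
$$\sum_{j\ge0}S(sv_0^j)^r\le CS(s)^r.\tag{6}$$

Put $\ell(s)=s^\alpha S(s)$. Let $\Pi_j$ be a product of $j$ independent variables with law $v^{-\alpha}\nu(\mathrm dv)/\Lambda(\alpha)$, so that $\Pi_j\ge v_0^j$. By (2) and (5),
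$$|\mathrm E\ell(s\Pi_1)/\ell(s)-1|\le CS(s)^r .$$
Hence $\mathrm E\ell(s\Pi_{j+1})/\mathrm E\ell(s\Pi_j)$ is within $CS(sv_0^j)^r$ of one. By (6), there is a constant $u_1\in(0,1/2)$ such that
$$|\ln\mathrm E\ell(s\Pi_j)-\ln\ell(s)|\le CS(s)^r\qquad\text{for all }j,\text{ if }S(s)\le u_1 .$$
Since $\ell$ is slowly varying and $\Pi_j\ge v_0^j$, we have $\mathrm E\ell(s\Pi_j)/\mathrm E\ell(s'\Pi_j)\to1$ for fixed $s,s'$. Therefore
$$|\ln\ell(s)-\ln\ell(s')|\le CS(s)^r,\qquad s'\ge s,\ S(s)\le u_1 .$$

It follows that $c_X\in(0,\infty)$ exists. Rescale $G$ so that $c_X=1$. Then $|\ln\ell(s)|\le CS(s)^r$ for $s\ge s_1$, where $S(s_1)=u_1$. This implies $s_1\le C$ and $S(s)\le Cs^{-\alpha}$, and hence
$$|S(s)-s^{-\alpha}|\le L's^{-\alpha(1+r)},\qquad s\ge1,\tag{7}$$
the range $1\le s\le s_1$ being trivial. This is (3).

(ii) Assume $c_X=1$, $L'\ge1$ and $x,y>0$, and put $S^\circ(s)=S(s)-s^{-\alpha}$. Let $u\le u_0:=(2L')^{-1/r}/2$, and let $S(s)=ux$ and $S(t)=uy$. By (7) and monotonicity, $s^{-\alpha},t^{-\alpha}\le2u$. Thus $|S^\circ|\le L'(2u)^{1+r}$ on $[s\wedge t,\infty)$. Lemma 8 gives
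$$u|\lambda_u(x,y)-\lambda(x,y)|\le|J[S^\circ](s,t)|+|S^\circ(s)|+|S^\circ(t)|\le5L'(2u)^{1+r}.$$
For $u>u_0$, use $|\lambda_u-\lambda|\le1$. □

**Proof of Theorem 2.** The class $\mathcal P(L)$ enters only through (3), which does not involve $\mathbf A$. The statements on $G$ therefore follow by running the argument with $\mathbf A$ equal to the identity. Put
$$q=(d-1)/2,\qquad p=(d-m)/2,\qquad Q=\boldsymbol U^{\mathrm T}\boldsymbol\Sigma^{-1}\boldsymbol U,\qquad N_\alpha=\mathrm E\|\mathbf A\boldsymbol U\|^\alpha .$$
Regular variation gives $c_X=M_\alpha c_G$ and $c_Z=N_\alpha c_G$.

*Step 1: two transforms.* Let $\mathcal Ih(v)=\Gamma(q)^{-1}\int_v^\infty(z-v)^{q-1}h(z)\,\mathrm dz$. If $g(s)=s^dh(s^2)$, then
$$\mathrm E[g(s/U_1)I(U_1>0)]=c_d\,s\,\mathcal Ih(s^2),\qquad \mathrm Eg(s/\|\mathbf A\boldsymbol U\|)=|\boldsymbol\Sigma|^{-1/2}s^d\,\mathrm Eh(s^2Q),\tag{8}$$
with $c_d>0$. For the first formula, substitute $z=s^2/u^2$ in the density of $U_1$, which is proportional to $(1-u^2)^{q-1}$. For the second, let $F$ be homogeneous of order zero. Substituting $\boldsymbol x=\mathbf A\boldsymbol y$ in $\int_{\|\boldsymbol x\|\le1}F$ gives $\mathrm EF(\boldsymbol U)=|\boldsymbol\Sigma|^{1/2}\mathrm E[F(\mathbf A\boldsymbol U)\|\mathbf A\boldsymbol U\|^{-d}]$. Now take $F(\boldsymbol x)=h(s^2\boldsymbol x^{\mathrm T}\boldsymbol\Sigma^{-1}\boldsymbol x/\|\boldsymbol x\|^2)$.

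*Step 2: the law $\mu$ of $Q$.* Let $\tau_1<\tau_2<\cdots$ be the distinct eigenvalues of $\boldsymbol\Sigma^{-1}$, with multiplicities $m_j$, and put $p_j=(d-m_j)/2\ge p$. Suppose $m<d$. Let $B_j$ be the squared length of the projection of $\boldsymbol U$ on the $j$th eigenspace, and let $\boldsymbol y\in\mathbb R^{d-m_j}$ be the complementary projection. Then $Q=\tau_j+Q_j(\boldsymbol y)$, where $Q_j$ is a non-degenerate quadratic form with eigenvalues $\tau_i-\tau_j$. The vector $\boldsymbol y$ has a smooth positive density on the open unit ball.

Take a smooth $\chi_0\ge0$ that vanishes near $0$ and is positive on $[1/d,1]$. The weights $\chi_0(B_j)/\sum_i\chi_0(B_i)$ split $\mu$ into measures $\mu_j$ with Fourier transforms
$$\mathrm e^{\mathrm i\omega\tau_j}b_j(\omega),\qquad b_j(\omega)=\int \mathrm e^{\mathrm i\omega Q_j(\boldsymbol y)}A_j(\boldsymbol y)\,\mathrm d\boldsymbol y,$$
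where $A_j\in C_c^\infty$ and $A_j(0)>0$. The stationary phase formula (Hörmander 1983, Lemma 7.7.3) states that, for $A\in C_c^\infty$ and $\omega\ge1$,
$$\int \mathrm e^{\mathrm i\omega Q_j}A=\pi^{p_j}|\det Q_j|^{-1/2}\mathrm e^{\mathrm i\vartheta_j}A(0)\,\omega^{-p_j}+O(\omega^{-p_j-1}),$$
where $\vartheta_j$ is $\pi/4$ times the signature of $Q_j$. Integration by parts shows that $\omega b_j'(\omega)$ is such an integral, with $A=-\frac12\operatorname{div}(\boldsymbol yA_j)$. Hence
$$|b_j(\omega)|+|\omega b_j'(\omega)|\le C|\omega|^{-p},\qquad\omega\ne0.\tag{9}$$
Also, there are $c_j>0$ such that, for every smooth $F$ and $\omega\ge1$,
$$\mathrm E[F(Q)\mathrm e^{\mathrm i\omega Q}]=\sum_jc_jF(\tau_j)\mathrm e^{\mathrm i(\omega\tau_j+\vartheta_j)}\omega^{-p_j}+O(\omega^{-p-1}).\tag{10}$$
If $m=d$, then (10) holds trivially, with one term and $p_1=\vartheta_1=0$.

*Step 3: the upper bound.* Let $c_X=1$, let $t$ be large, and put $\varepsilon=t^{-\alpha r}$. Define $h$ by
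$$s^dh(s^2)=t^\alpha\Pr(G>ts)-c_Gs^{-\alpha}.$$
By (8), $t^\alpha\Pr(Z>t)-c_Z=|\boldsymbol\Sigma|^{-1/2}\mathrm Eh(Q)$, so we must bound $\mathrm Eh(Q)$.

Put $z_0=\tau_1/4$. By (7) and (8), $|\mathcal Ih|\le C\varepsilon$ on $[z_0,\infty)$. The function $\mathcal I|h|$ is bounded there, because $\Pr(G>s)\le S(s/2)/\Pr(U_1>1/2)\le Cs^{-\alpha}$.

Let $\psi$ be smooth with support in $[-1,1]$, and let $D\psi$ be its left-sided Riemann–Liouville derivative of order $q$. Thus $D\psi$ is smooth, vanishes on $(-\infty,-1]$, is $O(v^{-q-1})$ at infinity, and satisfies $\psi(z)=\Gamma(q)^{-1}\int_{-\infty}^z(z-v)^{q-1}D\psi(v)\,\mathrm dv$. By Fubini's theorem, for $z-\delta\ge z_0$,
$$\Big|\int h(z+\delta y)\psi(y)\,\mathrm dy\Big|=\delta^{-q}\Big|\int\mathcal Ih(z+\delta y)D\psi(y)\,\mathrm dy\Big|\le C_\psi\,\varepsilon\delta^{-q}.\tag{11}$$

Since $z^{-d/2}\Pr(G>t\sqrt z)$ is non-increasing, $h(z')-h(z)\le C(z'-z)$ for $z'\ge z\ge z_0$. Apply (11) to probability densities $\psi$ on $[0,1]$ and on $[-1,0]$. This gives $|h(z)|\le C(\delta+\varepsilon\delta^{-q})$, and so
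$$|h(z)|\le C\delta_*\quad(z\ge2z_0),\qquad\delta_*:=\varepsilon^{1/(q+1)}.\tag{12}$$
If $m=d$, then $Q$ is constant and (12) is the required bound.

Let $m<d$. Choose a smooth $\psi$ supported in $[-1/4,1/4]$, with integral one and vanishing moments of orders $1,\dots,d+1$. Write $\psi_\delta=\delta^{-1}\psi(\cdot/\delta)$ and $\psi^\pm=\psi\pm\psi_2$. Up to a translation and a dilation preserving the $L^1$ norm, $\psi^-_\delta*\mu_j$ has Fourier transform $\widehat{\psi^-}(\omega)b_j(\omega/\delta)$. By (9) and the vanishing moments, this function and its derivative have $L^2$ norms $O(\delta^p)$. Since $\|F\|_1\le C(\|\hat F\|_2+\|\hat F'\|_2)$, we obtain
$$\|\psi^-_\delta*\mu\|_1\le C\delta^p.$$
With $\delta_l=2^{-l}z_0$, the telescoping series
$$\mu=\psi_{\delta_0}*\psi_{\delta_0}*\mu+\sum_{l\ge1}\psi^+_{\delta_l}*\psi^-_{\delta_l}*\mu$$
therefore converges in $L^1$, and all its terms are supported in $[3z_0,\infty)$. Integrate $h$ against it, and apply (11) or (12) to the first convolution factor of each term. We get
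$$|\mathrm Eh(Q)|\le C\varepsilon+C\sum_{l\ge1}\delta_l^p\min(\varepsilon\delta_l^{-q},\delta_*).$$
If $m\ge2$, then $0<p<q$ and the right-hand side is $O(\delta_*^{1+p})=O(\varepsilon^{(d+2-m)/(d+1)})$. If $m=1$, then $p=q$ and it is $O(\varepsilon\ln(1/\varepsilon))$. This proves the upper bound.

*Step 4: oscillating perturbations.* If $m\ge2$, choose $j$ with $m_j=m$. If $m=1$, choose $j=2$. Write $\tau=\tau_j$ and $\vartheta=\vartheta_j$. Let $\chi$ be real and smooth, with compact support in $(0,\infty)$, equal to one at $\tau$ and to zero at the other $\tau_i$. Put $e_\omega(z)=\chi(z)\mathrm e^{\mathrm i\omega(z-\tau)-\mathrm i\vartheta}$. For $\omega\ge1$,
$$\mathcal Ie_\omega(v)=\mathrm e^{\mathrm i\pi q/2}\omega^{-q}e_\omega(v)+O(\omega^{-q-1})\quad\text{uniformly in }v\ge0,\tag{13}$$
$$\mathrm Ee_\omega(Q)=c_j\omega^{-p}+O(\omega^{-p-1}),\qquad\int_1^\infty s^{d-1}\mathrm Ee_\omega(s^2Q)\,\mathrm ds=O(\omega^{-p-1}).\tag{14}$$
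Formula (13) is the endpoint expansion of $\int_0^\infty y^{q-1}\chi(v+y)\mathrm e^{\mathrm i\omega y}\,\mathrm dy$ (Erdélyi 1956, Section 2.8). The first part of (14) is (10). The integral in the second part equals $\frac12\mathrm E[Q^{-d/2}\int_Q^\infty z^{d/2-1}e_\omega(z)\,\mathrm dz]$. Integrate by parts $d+1$ times in $z$, and apply (10) to each boundary term.

Fix $\alpha=\alpha_1$. For large $T$, define $\Omega$ by $\Omega^{-1-q}=T^{-\alpha r}$, and set
$$h=\Omega^{-1}\operatorname{Re}e_\Omega\quad(m\ge2),\qquad h=\Omega^{-1-q}\int_1^\Omega\omega^{q-1}\operatorname{Re}e_\omega\,\mathrm d\omega\quad(m=1).$$
Then
$$|h|\le C/\Omega,\qquad|h'|\le C,\qquad|\mathcal Ih|\le CT^{-\alpha r}.\tag{15}$$
Only the last bound for $m=1$ needs comment. The signature of $Q_2$ is $d-3=2q-2$, so $\mathrm e^{\mathrm i\pi q/2-\mathrm i\vartheta}=\mathrm i$. By (13),
$$\Omega^{1+q}\mathcal Ih(v)=-\chi(v)\int_1^\Omega\frac{\sin\omega(v-\tau)}{\omega}\,\mathrm d\omega+O(1),$$
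and the sine integral is uniformly bounded.

Put $g_T(s)=s^dh(s^2)$ and $\zeta_T(s)=\mathrm Eg_T(s/\|\mathbf A\boldsymbol U\|)$. Both functions are supported in a fixed compact subset of $(0,\infty)$, tend to zero uniformly, and have bounded derivatives. By (8) and (14),
$$\zeta_T(1)\ge c\,a_m(T^{-\alpha}),\qquad\int_1^\infty\zeta_T(s)\frac{\mathrm ds}s=o(a_m(T^{-\alpha})).\tag{16}$$

*Step 5: the lower bound.* For a sufficiently small constant $\theta>0$ and all large $T$,
$$\Pr(G>t)=t^{-\alpha}+\theta T^{-\alpha}g_T(t/T),\qquad t\ge1,\tag{17}$$
is decreasing and defines a continuous distribution on $[1,\infty)$. By (8) and (15), for $t\ge1$,
$$|t^\alpha S(t)-M_\alpha|\le C\theta\,t^\alpha T^{-\alpha(1+r)}I(t\le CT).\tag{18}$$
For small $\theta$ the left-hand side is thus at most $t^{-\alpha r}$, and this is trivially true for $t<1$ as well. By Theorem 1(ii), the distribution lies in $\mathcal P(L_0)$ for a suitable $L_0$. Further, $c_Z=N_\alpha$ and
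$$T^\alpha\Pr(Z>Ts)=N_\alpha s^{-\alpha}+\theta\zeta_T(s),\qquad s\ge1/2.\tag{19}$$
By (16), $\Delta_Z(u)\ge ca_m(u)$ at $u=N_\alpha T^{-\alpha}$, as required.

To obtain a single distribution, add the perturbations belonging to $T=T_0^l$, $l\ge1$, with $T_0$ large. Their supports are disjoint in both (17) and (19). The bounds (18) form a geometric series, whose sum is at most $t^{-\alpha r}$ for small $\theta$. □

**Proof of Theorem 3.** Kendall's tau is a $U$-statistic with a bounded kernel and mean $(2/\pi)\arcsin\rho$ (Hult and Lindskog 2002, Theorem 4.2). Hence $\hat\rho-\rho=O_p(n^{-1/2})=o_p(k^{-1/2})$. By (5), it suffices to prove the assertions for $\hat\gamma$ as an estimator of $\gamma=1/\alpha$. By (4), replacing $G_i$ by $\hat G_i$ changes $\hat\gamma$ by $O_p(n^{-1/2})$. The argument for $G_i$ is the same as for $Z_i$, which we now give.

Let $V(u)=\inf\{t:\Pr(Z>t)\le u\}$ and $b(u)=\ln V(u)-\gamma\ln(c_Z/u)$. Applying Theorem 2 at the levels $u(1\pm Ca_m(u))$ shows that $|b(u)|\le Ca_m(u)$ for small $u$. Write $Z_i=V(\xi_i)$ with independent uniform $\xi_i$. Then
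$$\hat\gamma=\gamma\bar E_k+\frac1k\sum_{i=1}^kb(\xi_{(i,n)})-b(\xi_{(k+1,n)}),$$
where $\bar E_k$ is distributed as the mean of $k$ independent standard exponential variables. Since $\xi_{(k+1,n)}=(k/n)(1+O_p(k^{-1/2}))$, the upper bound follows. If $G$ is exactly Pareto, then $b$ vanishes near zero and $\sqrt k(\hat\gamma-\gamma)\xrightarrow{d}\mathcal N(0,\gamma^2)$.

Next take (17) with $N_\alpha T^{-\alpha}=k/n$. Put
$$F_n(s)=k^{-1}\#\{i:Z_i>Ts\},\qquad F=\mathrm EF_n,\qquad\hat s=Z_{(n-k,n)}/T .$$
Then $\hat\gamma=\int_{\hat s}^\infty F_n(s)\,\mathrm ds/s$. By (19), $F(s)=s^{-\alpha}+\theta\zeta_T(s)/N_\alpha$ for $s\ge1/2$. For small $\theta$ we have $c\le-F'\le C$ on $[1/2,2]$.

Let $F(s_*)=1$. Then $s_*\to1$, and $s_*-1\ge ca_m(k/n)$ by (16). Since $F(\hat s)=(n/k)\xi_{(k+1,n)}$, we have $\hat s-s_*=O_p(k^{-1/2})$. Since $\operatorname{var}F_n(s)\le F(s)/k$, we also have
$$\int_{1/2}^\infty|F_n(s)-F(s)|\frac{\mathrm ds}s=O_p(k^{-1/2}).\tag{20}$$
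Consequently,
$$\hat\gamma-\gamma=-\int_1^{s_*}F(s)\frac{\mathrm ds}s+\frac\theta{N_\alpha}\int_1^\infty\zeta_T(s)\frac{\mathrm ds}s+O_p(k^{-1/2}).$$
By (16), $|\hat\gamma-\gamma|\ge ca_m(k/n)-O_p(k^{-1/2})$. Let $P_n$ be this distribution when $\sqrt k\,a_m(k/n)$ exceeds a sufficiently large constant, and let $G$ be exactly Pareto otherwise. This proves the lower bound. □

**Proof of Theorem 4.** Let $\alpha^{(n)}$ be the index of $P_n$, and rescale so that $c_X=1$. Put $u=k/n$ and $T=u^{-1/\alpha^{(n)}}$. The assumption on $k$ means that $u^r=O(k^{-1/2})$. Define
$$S_n(s)=S(Ts)/u,\qquad J_n(s,t)=\Pr(X>Ts,Y>Tt)/u .$$
Let $S_n(s_n)=x$ and $S_n(t_n)=y$. Then $(s_n,t_n)\to(x^{-1/\alpha},y^{-1/\alpha})$ and $J_n(s_n,t_n)=\lambda_u(x,y)$. Below, $s$ and $t$ range over a compact interval $[s_0,s_1]\subset(0,\infty)$ with these limits in its interior.

*Step 1: local linearity.* The pair $(X,Y)$ is elliptical in the plane, with the generating variable $R$ of Lemma 8. The upper bound of Theorem 2 with $d=2$ gives
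$$u^{-1}\Pr(R>Ts)=c_Rs^{-\alpha^{(n)}}+r_n(s),\qquad\sup_{s\ge s_0}|r_n(s)|=O(u^{2r/3})=O(k^{-1/3}).$$
By the decomposition used in Lemma 8, $S_n$ and $J_n$ are sums of terms of the form
$$\frac1{2\pi u}\int_{\phi_0}^{\pi/2}\Pr(R>Ts/\cos\phi)\,\mathrm d\phi,$$
where $\phi_0=-\pi/2$ or $\phi_0=\arctan\kappa(t/s)$, possibly with $s$ and $t$ interchanged. The Pareto part of the tail of $R$ contributes $s^{-\alpha^{(n)}}$ to $S_n$, and the tail dependence function of $P_n$ at $(s^{-\alpha^{(n)}},t^{-\alpha^{(n)}})$ to $J_n$.

Consider the contribution of $r_n$. Moving $\phi_0$ by $\eta$ changes it by $O(k^{-1/3}\eta)$. After the substitution $v=-\ln\cos\phi$, it consists of at most two integrals of $r_n(s\mathrm e^v)$ against the weight $(\mathrm e^{2v}-1)^{-1/2}$ restricted to an interval. Translating such a weight by $\eta$ changes it by $O(\eta^{1/2})$ in $L^1$. So moving $(s,t)$ by $O(k^{-1/2})$ changes the contribution of $r_n$ by $O(k^{-7/12})=o(k^{-1/2})$. In particular, for $(s,t)-(s_n,t_n)=O(k^{-1/2})$,
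$$\begin{aligned}S_n(s)-x&=-\alpha x^{1+1/\alpha}(s-s_n)+o(k^{-1/2}),\\ J_n(s,t)-\lambda_u(x,y)&=\lambda_x(S_n(s)-x)+\lambda_y(S_n(t)-y)+o(k^{-1/2}),\end{aligned}\tag{21}$$
and similarly for $S_n(t)-y$.

*Step 2: the limits.* For Huang's estimator, let $\hat J(s,t)=k^{-1}\sum_iI(X_i>Ts,Y_i>Tt)$, and let $\hat S^X(s)$ and $\hat S^Y(t)$ be the marginal analogues. For the new estimator, first take the conditional expectations of these three functions given $G_1,\dots,G_n$.

In both cases $\sqrt k(\hat J-J_n)$, $\sqrt k(\hat S^X-S_n)$ and $\sqrt k(\hat S^Y-S_n)$ are empirical processes indexed by functions that are monotone in $s$ and $t$. Their envelope $u^{-1/2}I(G>Ts_0)$ has bounded second moment and is $o(\sqrt n)$. Squared $L^2$ distances are at most $|S_n(s)-S_n(s')|+|S_n(t)-S_n(t')|$, and $S_n$ converges uniformly to a continuous function. The bracketing numbers are therefore $O(\epsilon^{-4})$, uniformly in $n$. By the bracketing theorem for classes changing with $n$ (van der Vaart 1998, Theorem 19.28, with the $G_i$ written as functions of uniform variables), the processes are asymptotically tight and equicontinuous.

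For the new estimator we now insert the estimated parameters. By (4) and monotonicity, the effect of using $\hat G_i$ is bounded by that of multiplying $s$ and $t$ by $1\pm O_p(n^{-1/2})$. By equicontinuity and Step 1, this is uniformly $o_p(k^{-1/2})$. Using $\hat\rho$ rotates a half-plane through an angle $O_p(n^{-1/2})$, and so changes each summand by $O_p(n^{-1/2})$, uniformly. Only $O_p(k)$ summands are non-zero, so this effect is also $o_p(k^{-1/2})$.

Each estimator equals $\hat J(\hat s,\hat t)+O(1/k)$, where $\hat S^X(\hat s)=x+O(1/k)$ and $\hat S^Y(\hat t)=y+O(1/k)$. Monotonicity, tightness and (21) give $(\hat s,\hat t)-(s_n,t_n)=O_p(k^{-1/2})$. By (21) and equicontinuity, the estimator minus $\lambda_u(x,y)$ equals
$$(\hat J-J_n)(s_n,t_n)-\lambda_x(\hat S^X-S_n)(s_n)-\lambda_y(\hat S^Y-S_n)(t_n)+o_p(k^{-1/2}).$$
By Theorem 2, $u^{-1}\Pr(G>Tg)\to g^{-\alpha}/M_\alpha$. Lindeberg's theorem now gives the two normal limits.

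*Step 3: the variance bound.* Let $\beta=\arccos\rho$, $\phi_1=\arctan\kappa((x/y)^{1/\alpha})$ and $\phi_2=\arctan\kappa((y/x)^{1/\alpha})$. Then $\phi_1+\phi_2=\beta$. By Theorem 4 of Klüppelberg *et al.* (2007),
$$\lambda_x=\int_{\phi_1}^{\pi/2}\cos^\alpha\phi\,\mathrm d\phi\Big/\int_{-\pi/2}^{\pi/2}\cos^\alpha\phi\,\mathrm d\phi,$$
and by symmetry $\lambda_y$ is the same expression with $\phi_2$. As $\phi_1+\phi_2>0$, we have $\lambda_x+\lambda_y<1$.

Fix $g$, and let $A=\{gW_1>x^{-1/\alpha}\}$ and $B=\{gW_2>y^{-1/\alpha}\}$. Then $f(g\boldsymbol W)$ is positive on $A\cap B$, negative on $A\triangle B$, and zero elsewhere. Given $U_1^2+U_2^2$, the events $A$ and $B$ are arcs of length less than $\pi$, possibly empty, with centres $\beta$ apart. Their symmetric difference has length at most $\pi$ if they are nested, and at most $2\beta$ otherwise. Hence
$$\Pr(A\cap B)\le\frac{\pi-\beta}{2\pi},\qquad\Pr(A\triangle B)\le\frac12\vee\frac\beta\pi .$$
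Write $\langle F\rangle=M_\alpha^{-1}\int_0^\infty\mathrm EF(g\boldsymbol W)\,\alpha g^{-\alpha-1}\mathrm dg$, so that $\sigma^2_{\rm Hu}=\langle f_+^2\rangle+\langle f_-^2\rangle$. From $(\mathrm Ef)^2\le(\mathrm Ef_+)^2+(\mathrm Ef_-)^2$ and the Cauchy–Schwarz inequality,
$$\sigma^2_{\rm RB}\le\frac{\pi-\beta}{2\pi}\langle f_+^2\rangle+\Big(\frac12\vee\frac\beta\pi\Big)\langle f_-^2\rangle .\tag{22}$$
This settles the case $\beta\le\pi/2$.

If $\beta>\pi/2$, then $\rho<0$ and $\phi_1,\phi_2>0$. Since the cosine decreases on $[0,\pi/2]$,
$$\lambda_x+\lambda_y\le\frac{\pi/2-\phi_1}\pi+\frac{\pi/2-\phi_2}\pi<\frac12 .$$
So $f_+\ge1/2$ wherever it is positive, while $f_-\le1/2$. Euler's identity gives $\langle f\rangle=\lambda-x\lambda_x-y\lambda_y=0$. Therefore
$$\langle f_-^2\rangle\le\tfrac12\langle f_-\rangle=\tfrac12\langle f_+\rangle\le\langle f_+^2\rangle .$$
As $\beta/\pi-1/2\le\beta/(2\pi)$, the right-hand side of (22) is again at most $\frac12\sigma^2_{\rm Hu}$. □

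**Proof of Theorem 5.** The upper bounds follow from (2) and Theorem 4, on passing to subsequences along which the tail indices converge.

For the lower bound we use a two-point argument in the manner of Hall and Welsh (1984). Let $\alpha=\alpha_2$, $\eta=n^{-r/(1+2r)}$ and $T=\eta^{-1/(\alpha r)}$, so that $T^\eta\to1$. For $t\ge1$, put
$$\Pr(G^{(0)}>t)=t^{-\alpha+\eta},\qquad\Pr(G^{(1)}>t)=t^{-\alpha}(t\wedge T)^\eta .$$
The first variable is exactly Pareto. The second satisfies
$$|T^{-\eta}t^\alpha\Pr(G^{(1)}>t)-1|\le\eta\ln^+(T/t)\le t^{-\alpha r}/(\alpha r).$$
Averaging over $U_1$ gives (3) for both, with a constant independent of $n$. By Theorem 1(ii), and after enlarging $L_0$ if necessary, both distributions lie in $\mathcal P(L_0)$ for large $n$.

The two radial laws agree below $T$. Above $T$, the variable $\ln(G/T)$ is conditionally exponential with rate $\alpha-\eta$ or $\alpha$. The Kullback–Leibler divergence between the two samples is therefore $O(nT^{-\alpha}\eta^2)=O(1)$. Hence the sum of the error probabilities of any test between them is bounded away from zero (Tsybakov 2009, Theorem 2.2). By (5), the two values of $\lambda(1,1)$ differ by at least $c\eta$, which proves the claim. □

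**Proof of Proposition 7.** The function $\Psi(v)=vK(v)I(v\le1)$ is Lipschitz, vanishes at $0$ and $1$, and is not identically zero. So $\Psi''(v_*)\ne0$ for some $v_*\in(0,1)$.

Use the construction (17) with $\mathbf A$ the identity and $T^{-\alpha}=v_*k/n$, once with $+\theta$ and once with $-\theta$. Take the support of $\chi$ to be an interval so short that $\Psi''(v_*s^{-\alpha})\ne0$ whenever $s^2$ lies in it. For small $\theta$, both distributions belong to $\mathcal P(L_0)$ by (18).

With $F_n(s)=k^{-1}\#\{i:G_i>Ts\}$, we have $\hat\gamma^K=\int_0^\infty\Psi(F_n(s))\,\mathrm ds/s$. Define $s_0$ by $v_*s_0^{-\alpha}=2$. For $s\ge s_0$, the mean of $F_n(s)$ is $F^\pm(s)=v_*(s^{-\alpha}\pm\theta g_T(s))$. With probability tending to one, $F_n(s_0)>1$. The variance bound used for (20) then gives
$$\hat\gamma^K=\gamma^\pm+O_p(k^{-1/2}),\qquad\gamma^\pm:=\int_{s_0}^\infty\Psi(F^\pm(s))\frac{\mathrm ds}s\to\gamma .$$
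The unperturbed integral equals $\gamma$, and the linear terms in $\theta$ cancel in $\gamma^++\gamma^-$. By Taylor's formula,
$$|\gamma^++\gamma^--2\gamma|\ge c\int g_T(s)^2\,\mathrm ds\ge c\,\Omega^{-2}\ge c\,(k/n)^{4r/(d+1)}.$$
So one of the two distributions produces a bias of at least this order.

If $G$ is exactly Pareto, then $\hat\gamma^K$ is distributed as $\gamma k^{-1}\sum_{i\le k}K(i/k)E_i$ with independent standard exponential $E_i$, and $\sqrt k(\hat\gamma^K-\gamma)$ has a non-degenerate normal limit. We choose between these distributions and pass to $\lambda(1,1)$ as in the proof of Theorem 3. Minimizing over $k$ gives $n^{-4r/(d+1+8r)}$, which is of larger order than $n^{-r/(1+2r)}$ when $d\ge4$. □
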